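# On total dual integrality in perfectly two-edge connected graphs

Claude

*Autonomous unpublished manuscript*

#### Abstract

A 2-edge connected graph is perfectly 2-edge connected if its trivial and cut inequalities define an integral polytope. This paper asks whether this integrality passes to the dual program, as it does for perfect graphs. We show that such a graph is perfectly 2-edge connected if and only if the trivial inequalities and the $F$-partition inequalities with $|F|$ even form a totally dual integral system. In particular, for a perfectly 2-edge connected graph with integer weights, the cut relaxation has a half-integral optimal dual solution, which can be found in polynomial time. Results of this kind were known for series-parallel graphs. The proof rests on a structural property: in a perfectly 2-edge connected graph, two adjacent extreme points of the polytope differ in at most two edges at each node.

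Keywords: 2-edge connected graphs; Polytopes; Total dual integrality; Adjacency

## 1. Introduction and notation

Graphs are finite and undirected. They may have parallel edges but, except for an auxiliary graph in Section 3, no loops. If $G=(V,E)$ is a graph and $S\subseteq V$, we write $\bar S=V\setminus S$, and $\delta(S)$ is the set of edges between $S$ and $\bar S$. When $\emptyset\ne S\ne V$, this set is a *cut*. A graph is *$k$-edge connected* if each of its cuts has at least $k$ edges, so a single node is $k$-edge connected.

Throughout, $G$ is 2-edge connected and has at least two nodes. Writing $x(A)=\sum_{e\in A}x(e)$, let $P(G)$ be the polytope given by the *trivial inequalities* and the *cut inequalities*

$$0\le x(e)\le 1\qquad\text{for all } e\in E,\tag{1.1}$$

$$x(C)\ge 2\qquad\text{for all cuts } C.\tag{1.2}$$

Its integer points are the incidence vectors of the 2-edge connected spanning subgraphs of $G$. Mahjoub [14] calls $G$ *perfectly 2-edge connected* (*perfectly-TEC*) if $P(G)$ is integral. Given weights $w\in\mathbb R^E$, the dual of the program $\min\{wx: x\in P(G)\}$ is

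$$\max\Big\{2\sum_C y_C-\sum_{e}u_e \;:\; \sum_{C\ni e}y_C-u_e\le w(e)\ \text{ for all } e\in E,\quad y,u\ge0\Big\}.\tag{1.3}$$

The name recalls perfect graphs, where the integrality of the polytope given by the clique inequalities forces the dual program to have integer optimal solutions [5, 11, 12]. Our objective is to decide whether perfectly-TEC graphs have a similar property. Recall that a system $Ax\ge b$ is *totally dual integral* (TDI) if the dual of $\min\{wx:Ax\ge b\}$ has an integer optimal solution for every integer $w$ for which the minimum exists.

Let $V_0,V_1,\dots,V_p$, $p\ge1$, be disjoint sets with union $V$, where $V_1,\dots,V_p$ are nonempty proper subsets and $V_0$ may be empty. Let $\delta(V_0,\dots,V_p)$ be the set of edges joining different sets. For $F\subseteq\delta(V_0)$ with $|F|$ even, consider the *even $F$-partition inequality*

$$x(\delta(V_0,\dots,V_p)\setminus F)\ \ge\ p-\frac{|F|}{2}.\tag{1.4}$$

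It is half the sum of the inequalities $x(\delta(V_i))\ge2$ for $i=1,\dots,p$, $-x(e)\ge-1$ for $e\in F$, and $x(e)\ge0$ for $e\in\delta(V_0)\setminus F$. When $V_0=\emptyset$ we call it a *partition inequality*. The partition inequalities with $p=2$ are the cut inequalities, so (1.1) and (1.4) describe $P(G)$ for every $G$. The usual $F$-partition inequalities [13] have $|F|$ odd and a rounded right-hand side, and serve to cut off fractional points.

We prove that $G$ is perfectly-TEC if and only if the system (1.1), (1.4) is TDI. Hence (1.3) has a half-integral optimal solution whenever $G$ is perfectly-TEC and $w$ is integer. This gives a combinatorial min–max formula for the minimum weight of a 2-edge connected spanning subgraph in these graphs.

Cornuéjols, Fonlupt and Naddef [6] showed that the nonnegativity and cut inequalities of a series-parallel graph define an integral polyhedron. Mahjoub [13] proved that series-parallel graphs are perfectly-TEC. In [14] he gave a further class, together with reduction operations $\theta_1,\theta_2,\theta_3$ that preserve the property. Fonlupt and Mahjoub [10] characterized the perfectly-TEC graphs by means of critical extreme points of $P(G)$. All these results concern the primal program.

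The closest work on the dual side concerns series-parallel graphs. Chen, Ding and Zang [4] proved that the system $x\ge0$, $\frac12x(C)\ge1$ is box-TDI, that is, TDI under arbitrary rational bounds on the variables, if and only if the graph is series-parallel. Barbato, Grappe, Lacroix and Lancini [3] treated $k$-edge connectivity and gave box-TDI systems with integer coefficients for the same graphs. For $k=2$ their system consists of the nonnegativity and partition inequalities.

With the bounds (1.1), our result covers every graph for which $P(G)$ is integral. This class is not closed under minors. In fact every graph with at least two nodes is an induced subgraph of a perfectly-TEC graph: if its nodes are joined cyclically by new paths of length two, the polytope becomes a cube. We shall see that the systems of [3, 4] are not TDI on the whole class.

The corresponding question for set covering polyhedra is the subject of Seymour's dyadic conjecture, which predicts optimal dual solutions whose denominators are powers of two (see [1]).

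In Section 2 we describe some operations on graphs with fixed edges. In Section 3 we show that, in a perfectly-TEC graph, adjacent extreme points differ in at most two edges at each node. In Section 4 we use this to split integer weights along a cut, and we derive the main result.

We need some further notation. The incidence vector of $A\subseteq E$ is $\chi^A$. For $W\subseteq V$, $E(W)$ is the set of edges inside $W$, $G(W)$ is the induced subgraph, and $G/W$ is obtained by deleting $E(W)$ and identifying the nodes of $W$. The set of edges between disjoint sets $W,W'$ is $\delta(W,W')$.

A cut is *trivial* if it has the form $\delta(v)$ for a node $v$. Two cuts $\delta(S)$ and $\delta(U)$ *cross* if $S\cap U$, $S\setminus U$, $U\setminus S$ and $V\setminus(S\cup U)$ are all nonempty. A cut $C$ is *tight* for $x$ if $x(C)=2$. A cut or an inequality is tight for an edge set $T$ if $\chi^T$ satisfies it with equality.

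## 2. Perfect pairs

It is convenient to allow some edges to be fixed at 1. For $R\subseteq E$ let

$$P(G,R)=\{x\in P(G): x(e)=1\text{ for all }e\in R\}.$$

A *solution* of the pair $(G,R)$ is an edge set $T\supseteq R$ such that $(V,T)$ is 2-edge connected. The pair is *perfect* if $P(G,R)$ is integral. Two solutions of a perfect pair are *adjacent* if their incidence vectors are adjacent extreme points of $P(G,R)$.

The first lemma adapts the operations $\theta_1,\theta_2,\theta_3$ of [14] to pairs.

**Lemma 2.1.** *Let $(G,R)$ be a perfect pair.*

(i) *If $G'=(V,E')$ is a 2-edge connected subgraph of $G$ and $R\subseteq R'\subseteq E'$, then $(G',R')$ is perfect.*

(ii) *If $\emptyset\neq W\ne V$ and $G(W)$ is 2-edge connected, then $(G/W,R\setminus E(W))$ is perfect.*

(iii) *Suppose that $|V|\ge3$ and $\{e,f\}$ is a cut, with $e=uv$. Let $G'=G/\{u,v\}$ and $R'=(R\cup\{f\})\cap E(G')$. Then restriction to $E(G')$ is a bijection from $P(G,R)$ onto $P(G',R')$, and $(G',R')$ is perfect.*

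**Proof.** In (i) the new polytope is a face of $P(G,R)$. In (ii) it can be identified with the face where $x=1$ on $E(W)$, since these equations imply the inequality of every cut that splits $W$.

In (iii), every $x\in P(G)$ has $x(e)=x(f)=1$, and no edge other than $f$ can be parallel to $e$. So restriction is an injection into $P(G',R')$. Conversely, extend a point of $P(G',R')$ to a vector $x$ with $x(e)=x(f)=1$. The cuts of $G$ that avoid $e$ are cuts of $G'$. If a cut $C\neq\{e,f\}$ contains $e$, then $C\triangle\{e,f\}$ is a cut avoiding $e$, and $x(C)\ge x(C\triangle\{e,f\})\ge2$. $\square$

The next two lemmas are standard (see [6] and [14, Section 3]).

**Lemma 2.2.** *Let $\delta(S)$ and $\delta(U)$ be crossing cuts that are tight for $x\in P(G)$. Put*

$$W_1=S\cap U,\quad W_2=S\setminus U,\quad W_3=V\setminus(S\cup U),\quad W_4=U\setminus S.$$

*Then, with indices modulo 4, each $\delta(W_i)$ is tight, $x(\delta(W_i,W_{i+2}))=0$ and $x(\delta(W_i,W_{i+1}))=1$.*

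**Proof.** We have

$$\chi^{\delta(S)}+\chi^{\delta(U)}=\chi^{\delta(W_1)}+\chi^{\delta(W_3)}+2\chi^{\delta(W_2,W_4)}.\tag{2.1}$$

This identity and its analogue for $S$ and $\bar U$ give the first two assertions. It follows that any two of the four numbers $x(\delta(W_i,W_{i+1}))$ add up to 2. $\square$

**Lemma 2.3.** *Let $\delta(S)$ be tight for $x\in P(G)$, and suppose that $G(S)$ is not 2-edge connected. Then $S$ has a partition into two sets $S',S''$ joined by exactly one edge $g$. Moreover $x(g)=1$, the cuts $\delta(S')$ and $\delta(S'')$ are tight, and*

$$\chi^{\delta(S')}+\chi^{\delta(S'')}=\chi^{\delta(S)}+2\chi^{\{g\}}.\tag{2.2}$$

**Proof.** Partition $S$ into nonempty sets $S',S''$ with $|\delta(S',S'')|\le1$. Then

$$4\le x(\delta(S'))+x(\delta(S''))=2+2x(\delta(S',S''))\le4,$$

so equality holds throughout. $\square$

## 3. On the structure of adjacent solutions

In this section we prove the following theorem.

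**Theorem 3.1.** *If $T_1$ and $T_2$ are adjacent solutions of a perfect pair, then every node is incident with at most two edges of $T_1\triangle T_2$.*

### 3.1. Structural properties of a minimal counterexample

Suppose that the theorem fails, and take a counterexample $(G,R),T_1,T_2$ with $|V|$ minimum. By Lemma 2.1(i) we may assume that $E=T_1\cup T_2$ and $R=T_1\cap T_2$. Put

$$D=E\setminus R,\qquad x=\tfrac12(\chi^{T_1}+\chi^{T_2}),\qquad \sigma=\chi^{T_1}-\chi^{T_2}.$$

Until the end of the proof, "tight" means tight for $x$. A node $v$ is tight if $\delta(v)$ is.

The graph $G$ is 3-edge connected. Indeed, suppose that it has a cut with two edges. If $|V|=2$ there is only one solution. Otherwise Lemma 2.1(iii) gives a smaller counterexample, since it preserves adjacency and keeps all edges of $D$. Thus a tight cut consists either of one edge of $R$ and two edges of $D$, or of four edges of $D$.

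Let $Z(G)$ be the space of vectors $z\in\mathbb R^E$ that vanish on $R$ and satisfy $z(C)=0$ for all tight cuts $C$. It is the direction space of the smallest face of $P(G,R)$ containing $x$, and it contains $\sigma$. The adjacency of $T_1$ and $T_2$ is equivalent to $\dim Z(G)=1$.

A tight cut $\delta(S)$ is *proper* if it is nontrivial and both $G(S)$ and $G(\bar S)$ are 2-edge connected. The sets $S$ and $\bar S$ are then called *shores*. For a shore $S$, let $G_S=G/\bar S$, and let $r_S$ be the new node.

By Lemma 2.1(ii), $G_S$ and its edges in $R$ form a perfect pair. This pair has fewer nodes than $G$, so Theorem 3.1 holds for it. The sets $T_1,T_2$ restrict to distinct solutions of $G_S$, whose midpoint is the restriction of $x$. We define $Z(G_S)$ in the same way as $Z(G)$, and we let $L_S$ be the space of restrictions of its vectors to $\delta(S)$.

**Lemma 3.2.** *Let $S$ be a shore. Then*

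(i) *restriction from $Z(G_S)$ to $L_S$ is injective;*

(ii) *$\delta(S)$ consists of four edges of $D$, and it has a partition into two pairs $A,B$ such that $L_S=\{z\in\mathbb R^{\delta(S)}: z(A)=z(B)=0\}$;*

(iii) *$L_S\ne L_{\bar S}$.*

**Proof.** A tight cut that does not cross $\delta(S)$ is a cut of $G_S$ or of $G_{\bar S}$. If a tight cut crosses $\delta(S)$, then the last term of (2.1) vanishes because $x>0$. The incidence vector of that cut is therefore a linear combination of those of tight cuts of $G_S$ and $G_{\bar S}$.

Hence $z\in Z(G)$ if and only if its two restrictions lie in $Z(G_S)$ and $Z(G_{\bar S})$. Writing $k_S$ for the dimension of the kernel of $Z(G_S)\to L_S$, we get

$$1=\dim Z(G)=k_S+k_{\bar S}+\dim(L_S\cap L_{\bar S}).$$

The restriction of $\sigma$ is a nonzero vector of $L_S\cap L_{\bar S}$. So $k_S=k_{\bar S}=0$, which proves (i), and $\dim(L_S\cap L_{\bar S})=1$.

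Suppose that $|\delta(S)|=3$. The vectors of $L_S$ and $L_{\bar S}$ are supported on two edges and have sum zero, so $Z(G_S)$ and $Z(G_{\bar S})$ have dimension one. The restrictions of $T_1$ and $T_2$ are then adjacent in both graphs. By minimality, every node of $S$ and of $\bar S$ meets at most two edges of $D$, a contradiction.

Thus $\delta(S)$ consists of four edges of $D$. Since $r_S$ meets all four, the restrictions of $T_1$ and $T_2$ are not adjacent in $G_S$, and so $\dim L_S\ge2$. Similarly $\dim L_{\bar S}\ge2$. Both spaces lie in the three-dimensional space given by $z(\delta(S))=0$, and they meet in a line. Hence they are distinct planes, which proves (iii).

The smallest face containing $x$ in the polytope of $G_S$ is therefore a polygon. By Theorem 3.1 applied at $r_S$, and by (i), the direction of each side of this polygon restricts on $\delta(S)$ to a vector $\chi^{\{e\}}-\chi^{\{f\}}$ with $e\ne f$. Two such vectors span $L_S$. Their supports are disjoint, because $\sigma$ is nonzero on all four edges. This proves (ii). $\square$

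The pairs $A$ and $B$ will be called the *ports* of $S$.

**Lemma 3.3.** *A tight cut that is neither trivial nor proper has the form $\delta(\{u,v\})$, where $u$ and $v$ are tight nodes joined by exactly one edge, and this edge belongs to $R$.*

**Proof.** Both sides of a tight cut with three edges induce 2-edge connected graphs, since otherwise (2.2) would give two cuts whose sizes add up to five. By Lemma 3.2(ii), such a cut is therefore trivial.

Now let $\delta(S)$ be tight and neither trivial nor proper. We may assume that $G(S)$ is not 2-edge connected. The tight cuts $\delta(S')$ and $\delta(S'')$ of Lemma 2.3 contain the edge $g\in R$. Hence they have three edges and are trivial. The complements of $S'$ and $S''$ have at least two nodes, so $|S'|=|S''|=1$. $\square$

**Lemma 3.4.** *No tight cut crosses a proper cut.*

**Proof.** Suppose that a tight cut $\delta(U)$ crosses a proper cut $\delta(S)$. In the notation of Lemma 2.2, the sets $A=\delta(W_1,W_4)$ and $B=\delta(W_2,W_3)$ partition $\delta(S)$ into two pairs. For $z\in Z(G_S)$ we have $z(A)+z(B)=0$ and

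$$z(A)-z(B)=z(\delta(W_1))-z(\delta(W_2))=0.$$

So $L_S$ is the plane given by $z(A)=z(B)=0$. Using $W_3$ and $W_4$, we obtain the same plane for $L_{\bar S}$. This contradicts Lemma 3.2(iii). $\square$

### 3.2. An auxiliary graph

Let $(H,r)$ be one of the following:

- $H=G$ and $r$ is any node. Then $S_1,\dots,S_k$ denote the maximal shores that do not contain $r$.
- $H=G_S$ and $r=r_S$ for a shore $S$. Then $S_1,\dots,S_k$ denote the maximal shores properly contained in $S$.

In both cases $k$ may be zero, and the sets $S_i$ are disjoint by Lemma 3.4. Call a node of $H$ *ordinary* if it is tight and lies in no $S_i$. We claim that every tight cut of $H$ is

(a) a tight cut of some $G_{S_i}$, or

(b) a cut $\delta(v)$ with $v$ ordinary, or

(c) a cut $\delta(\{u,v\})$ with $u,v$ ordinary, whose incidence vector agrees on $D$ with $\chi^{\delta(u)}+\chi^{\delta(v)}$.

This follows from Lemma 3.3, because an edge of $R$ belongs to no proper cut. When $H=G_S$, note also that $\delta(S)=\delta(r)$ is of type (b), and that $\bar S$, being 2-edge connected, cannot be the set $\{u,v\}$ of Lemma 3.3.

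We define a graph $J$ whose edges are the edges of $H$ that belong to $D$ and lie in no $E(S_i)$. Its nodes are of three kinds.

- Every ordinary node is a node of $J$.
- Every port of every $S_i$ is a node of $J$. The two edges of the port are attached to this node in place of their ends in $S_i$.
- All remaining ends of edges, which lie at nontight nodes outside $S_1,\dots,S_k$, are attached to a single node $o$. If there is no such end, then $o$ is omitted.

Loops can occur only at $o$. Every node $v\ne o$ has degree $d(v)\in\{2,4\}$, and $T_1$ contains exactly half of its edges. Consequently the degree of $o$ is even as well. Put

$$Z(J)=\{z\in\mathbb R^{E(J)}: z(\delta_J(v))=0\text{ for all }v\ne o\}.$$

By (a)–(c) and Lemma 3.2, restriction to $E(J)$ is an isomorphism from $Z(H)$ onto $Z(J)$.

A vector $z$ on the edges of $H$ is *admissible* if it vanishes on $R$ and $z(C)\ge0$ for every tight cut $C$ of $H$. A solution $T$ of $H$ *follows* $z$ if $|T\cap C|=2$ for every tight cut $C$ with $z(C)=0$. Since $H$ forms a perfect pair and $x=\frac12$ on $D$, we have the following.

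$(*)$ If $z$ is admissible and $\varepsilon>0$ is small, then $x+\varepsilon z$ is a convex combination of incidence vectors of solutions that follow $z$.

Let $A,B$ be the ports of a shore $S$. The port $A$ is *loose* if $G_S$ has an admissible vector $z$ with $z(A)=1$ and $z(B)=0$ such that every solution following $z$ contains exactly one edge of $B$. A node of $J$ is *loose* if it is a loose port or an ordinary node of degree two.

**Lemma 3.5.** *Let $z\in\mathbb R^{E(J)}$. Suppose that $z(\delta_J(v))\ge0$ at every ordinary node, and that $z(\delta_J(v))=0$ at every port, except possibly at one loose port where the value is 1. Then $z$ extends to an admissible vector of $H$ such that every solution $T$ following it satisfies*

$$|T\cap\delta_J(v)|=\tfrac12d(v)\qquad\text{for all } v\ne o\text{ with } z(\delta_J(v))=0.\tag{3.1}$$

**Proof.** We extend $z$ to each $E(S_i)$ separately.

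Suppose that both ports of $S_i$ have value zero. Then the restriction of $z$ to $\delta(S_i)$ lies in $L_{S_i}$, and we extend it to a vector of $Z(G_{S_i})$. If $T$ follows the extension, then $\chi^T-x$ restricts to a vector of $Z(G_{S_i})$. So $T$ has one edge in each port.

Suppose that a loose port of $S_i$ has value 1, and take the vector $z'$ given by the definition of a loose port. On $\delta(S_i)$ the difference $z-z'$ lies in $L_{S_i}$. By adding a vector of $Z(G_{S_i})$, we can make $z'$ agree with $z$ on $\delta(S_i)$ without changing its value on any tight cut. We use the resulting vector as the extension. Every solution following it has one edge in the other port.

The extended vector is admissible by (a)–(c). At ordinary nodes, (3.1) holds by the definition of following. $\square$

**Lemma 3.6.** *If each $S_i$ has a loose port, then $J$ is connected and*

$$\dim Z(H)=|E(J)|-|V(J)|+1.$$

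**Proof.** The vector that equals $\sigma$ on one component of $J$ and is zero elsewhere is a nonzero vector of $Z(J)$. If $H=G$, then $J$ is connected because $\dim Z(G)=1$. If $H=G_S$, a component that misses $r$ would contradict Lemma 3.2(i).

If $o$ is present or $J$ is bipartite, the equations defining $Z(J)$ have rank $|V(J)|-1$, and the formula follows. So suppose that $o$ is absent and $J$ is not bipartite. The node-edge incidence matrix of $J$ then has full row rank. We derive a contradiction.

*Case 1: $J$ has a loose node $v$.* Choose $z$ with $z(\delta_J(v))=1$ and $z(\delta_J(u))=0$ for all $u\ne v$, and extend it by Lemma 3.5. Let $T$ be a solution following $z$. In $J$, the sets $T$ and $T_1$ have the same degree at every node other than $v$. Hence their degrees at $v$ have the same parity. As $d(v)=2$, this gives $|T\cap\delta_J(v)|=1$. By $(*)$ we obtain $(x+\varepsilon z)(\delta_J(v))=1$, whereas this value is $1+\varepsilon$.

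*Case 2: $J$ has no loose node.* Then $k=0$ and all nodes have degree four. Since $J$ is loopless and not bipartite,

$$\dim Z(H)=|E(J)|-|V(J)|=|V(J)|\ge3.$$

But $\dim Z(H)\le2$ by Lemma 3.2. $\square$

**Lemma 3.7.** *Every shore has a loose port.*

**Proof.** We use induction on the size of the shore $S$. Let $H=G_S$. By Lemmas 3.2 and 3.6, $J$ is connected and $|E(J)|=|V(J)|+1$. All degrees are even and $d(r)=4$. Hence all other nodes have degree two, and $J$ is the union of two cycles $Q_1,Q_2$ that meet only at $r$.

Suppose that $Q_j$ avoids $o$. Every vector of $Z(J)$ then takes opposite values on any two edges of $Q_j$ that meet at a node other than $r$. In particular it has the same absolute value on the two edges of $Q_j$ at $r$. By Lemma 3.2(ii) these two edges form a port of $S$. As $\sigma$ has opposite values on them, $Q_j$ is even. At least one of the cycles avoids $o$, so the ports of $S$ are the sets $E(Q_1)\cap\delta(r)$ and $E(Q_2)\cap\delta(r)$.

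We now choose a node $v\neq r$. If $o$ is present, let $v=o$. Otherwise both cycles are even, and more than half of the nodes of $J-r$ are at odd distance from $r$. At least half of the nodes of $J-r$ are loose, since its ordinary nodes are all loose and each $S_i$ has a loose port. So we can take for $v$ a loose node at odd distance from $r$.

We may assume that $v$ lies on $Q_1$. Then $Q_2$ avoids $o$. Let $A$ and $B$ be the ports of $S$ in $Q_1$ and $Q_2$, respectively. Define $z$ to be $1,-1,1,\dots$ along a path of $Q_1$ from $r$ to $v$, and zero elsewhere. Then $z(A)=1$, $z(B)=0$ and $z(\delta_J(u))=0$ for all $u\ne r,v$. If $v\ne o$, we also have $z(\delta_J(v))=1$.

Extend $z$ by Lemma 3.5. A solution following it contains exactly one edge of $Q_2$ at each node of $Q_2$ other than $r$. As $Q_2$ is even, it contains exactly one edge of $B$. Thus $A$ is loose. $\square$

**Proof of Theorem 3.1.** Take $H=G$, and let $r$ be a node incident with at least three edges of $D$. By Lemmas 3.6 and 3.7, $J$ is connected and $|E(J)|=|V(J)|$. Its degrees are even, so they all equal two. But the edges of $D$ at $r$ are all attached to one node of $J$, namely $r$ or $o$. This is a contradiction. $\square$

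**Remark 3.8.** Theorem 3.1 does not extend to the 2-edge connected spanning subgraph polytope of an arbitrary graph. Take the wheel on five nodes and subdivide two opposite edges of its rim. The resulting graph has exactly two Hamiltonian cycles, which are therefore adjacent on that polytope. They differ in all four edges at the centre.

## 4. Perfectly-TEC graphs and total dual integrality

In this section we construct integer dual solutions. Let $T$ be a solution of a pair $(G,R)$ and let $w\in\mathbb R^E$. For a vector $a\in\mathbb R^E$, consider the conditions

$$a(e)\le w(e)\quad\text{for } e\in E\setminus T,\qquad\qquad a(e)\ge w(e)\quad\text{for } e\in T\setminus R.\tag{4.1}$$

A *cut certificate* for $(T,w)$ is a vector $y\ge0$, indexed by the cuts that are tight for $T$, such that $a=\sum_Cy_C\chi^C$ satisfies (4.1). By linear programming duality, one exists if and only if $\chi^T$ minimizes $wx$ over $P(G,R)$.

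An *integer certificate* for $(T,w)$ is a finite list of inequalities (1.4), with repetitions allowed, such that each of them is tight for $T$ and the sum $a$ of their coefficient vectors satisfies (4.1).

We need two lemmas. Call an inequality *simple* if it has an integer right-hand side and at most two nonzero coefficients, each equal to $\pm1$. The following rounding property is well known (see [15] for integer solutions of such systems).

**Lemma 4.1.** *Let $q$ satisfy a system of simple inequalities.*

(i) *The system remains satisfied if every noninteger coordinate $q_i$ is replaced by $\lfloor q_i\rfloor+\frac12$.*

(ii) *If no coordinate lies in $\mathbb Z+\frac12$, the system remains satisfied when every coordinate is rounded to the nearest integer.*

**Proof.** Each coordinate moves by less than $\frac12$. If only one variable of an inequality moves, its left-hand side changes by less than $\frac12$ and becomes a multiple of $\frac12$. If two variables move, it changes by less than 1 and becomes an integer. In neither case can the inequality become violated. $\square$

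**Lemma 4.2.** *Let $(G,R)$ be a perfect pair with $G$ 3-edge connected, and let $T$ be a solution of minimum weight for $w$. Then $(T,w)$ has a cut certificate $y$ such that the cuts $\delta(S)$ with $y_{\delta(S)}>0$ are pairwise noncrossing and have $G(S)$ and $G(\bar S)$ 2-edge connected.*

**Proof.** Every cut $C$ that is tight for $T$ contains an edge $e\notin T$, and (4.1) gives $y_C\le w(e)$. So the cut certificates form a nonempty polytope. Choose one that maximizes $\sum_Cy_C$ and, subject to this, minimizes $\sum y_{\delta(S)}|S||\bar S|$.

Suppose that $y_{\delta(S)}>0$ and $G(S)$ is not 2-edge connected. Apply Lemma 2.3 to $\chi^T$. Decrease $y_{\delta(S)}$ by a small $\varepsilon>0$, and increase $y_{\delta(S')}$ and $y_{\delta(S'')}$ by $\varepsilon$. By (2.2), the only change in $a$ is an increase at the edge $g\in T$. We obtain a certificate with a larger sum, a contradiction.

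Suppose that two cuts $\delta(S)$ and $\delta(U)$ with positive values cross. Apply Lemma 2.2 to $\chi^T$, and move $\varepsilon$ from these cuts to $\delta(S\cap U)$ and $\delta(S\cup U)$. By (2.1), the only change in $a$ is a decrease on edges outside $T$. The first objective is unchanged and the second decreases by $2\varepsilon|S\setminus U||U\setminus S|$, again a contradiction. $\square$

The next proof decomposes the graph along a cut, as is done for cuts with three edges in [2, 7]. Here the cut may have any number of edges, and Theorem 3.1 is what keeps the weights integer.

**Proposition 4.3.** *Let $(G,R)$ be a perfect pair, let $w\in\mathbb Z^E$, and let $T$ be a solution of minimum weight. Then $(T,w)$ has an integer certificate.*

**Proof.** We use induction on $|V|$. If $|V|=2$, there is only one cut, and rounding down its value in a cut certificate gives an integer certificate. So let $|V|\ge3$.

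An inequality (1.4) of a contraction $G/W$ can be *lifted* to $G$ by expanding the contracted node. The result is an inequality (1.4) with the same right-hand side, coefficient zero on $E(W)$, and the same coefficients elsewhere.

*Case 1: $G$ has a cut $\{e,f\}$.* Apply the induction hypothesis to the pair of Lemma 2.1(iii), with the restrictions of $T$ and $w$, and lift the certificate. Then (4.1) holds except possibly at $e$ and $f$. Both edges belong to $T$, so it suffices to add enough copies of $x(e)+x(f)\ge2$.

In the remaining cases $G$ is 3-edge connected. Let $y$ be given by Lemma 4.2, and put $a=\sum_C y_C\chi^C$.

*Case 2: $\lambda=y_{\delta(S)}>0$ for some nontrivial cut $\delta(S)$.* By Lemma 2.1(ii), the graphs $G_1=G/\bar S$ and $G_2=G/S$, with their edges in $R$, form perfect pairs with fewer nodes. Let $T^1,T^2$ be the restrictions of $T$. For $q\in\mathbb R^{\delta(S)}$ define weights on $G_1$ and $G_2$ by

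$$w_1^q(e)=\begin{cases}w(e)&\text{if } e\in E(S),\\ q(e)&\text{if } e\in\delta(S),\end{cases}\qquad w_2^q(e)=\begin{cases}w(e)&\text{if } e\in E(\bar S),\\ w(e)-q(e)&\text{if } e\in\delta(S).\end{cases}$$

Let $\Pi$ be the set of vectors $q$ such that $T^i$ has minimum weight for $w_i^q$, for $i=1,2$.

*Claim 1. The set $\Pi$ is described by simple inequalities.*

*Proof.* The solution $T^i$ is optimal if and only if $w_i^q(T')\ge w_i^q(T^i)$ for every solution $T'$ adjacent to $T^i$. By Theorem 3.1, applied at the contracted node, $T'$ and $T^i$ differ in at most two edges of $\delta(S)$. Since $w$ is integer, this inequality in $q$ is simple. $\square$

*Claim 2. The set $\Pi$ contains an integer vector.*

*Proof.* Every cut other than $\delta(S)$ with a positive value has a side properly contained in $S$ or in $\bar S$. Let $a_1$ and $a_2$ be the contributions of these two kinds of cuts. Then

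$$a=a_1+a_2+\lambda\chi^{\delta(S)},$$

where $a_1$ vanishes on $E(\bar S)$ and $a_2$ vanishes on $E(S)$. For $0\le t\le\lambda$, put $q_t(e)=a_1(e)+t$ for all $e\in\delta(S)$.

The cuts of the first kind, together with the value $t$ on $\delta(S)$, form a cut certificate for $(T^1,w_1^{q_t})$. Indeed, their weighted sum equals $a$ on $E(S)$ and $q_t$ on $\delta(S)$. The cuts of the second kind, together with the value $\lambda-t$ on $\delta(S)$, have weighted sum $a$ on $E(\bar S)$ and $a-q_t$ on $\delta(S)$. So they form a cut certificate for $(T^2,w_2^{q_t})$.

Hence $q_t\in\Pi$ for all $t\in[0,\lambda]$. As $\lambda>0$, we can choose $t$ so that no coordinate of $q_t$ lies in $\mathbb Z+\frac12$. The claim follows from Claim 1 and Lemma 4.1(ii). $\square$

Let $q\in\Pi$ be integer. By induction, $(T^1,w_1^q)$ and $(T^2,w_2^q)$ have integer certificates. Lift both to $G$ and join the two lists. All their inequalities are tight for $T$. On $E(S)$ and on $E(\bar S)$ only one list contributes, so (4.1) holds there. On $\delta(S)$ we obtain (4.1) by adding the conditions for the two lists, since $w_1^q+w_2^q=w$ on these edges.

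*Case 3: all cuts with a positive value are trivial.* Write $y_v=y_{\delta(v)}$, with $y_v=0$ if $\delta(v)$ is not tight for $T$. Then $a(uv)=y_u+y_v$, so the conditions (4.1) are simple inequalities in these variables. By Lemma 4.1(i) we may assume that $y$ is half-integral. Let $W=\{v:y_v\notin\mathbb Z\}$.

Take $\lfloor y_v\rfloor$ copies of $x(\delta(v))\ge2$ for every node $v$. If $W=\emptyset$, we are done. Otherwise add the inequality (1.4) in which $V_0=V\setminus W$, the sets $V_1,\dots,V_p$ are the single nodes of $W$, and $F=T\cap\delta(W)$. Every node of $W$ has degree two in $T$, so

$$2|W|=2|T\cap E(W)|+|F|.$$

Thus $|F|$ is even and the added inequality is tight for $T$.

The total coefficient of an edge $uv$ in our list is $y_u+y_v$ if $uv\notin\delta(W)$. It is $y_u+y_v+\frac12$ if $uv\in\delta(W)\setminus T$, and $y_u+y_v-\frac12$ if $uv\in F$. On $\delta(W)$ the number $y_u+y_v$ lies in $\mathbb Z+\frac12$ while $w(uv)$ is an integer. The conditions (4.1) therefore had slack at least $\frac12$ on these edges, and they still hold. $\square$

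We can now prove the main result.

**Theorem 4.4.** *For a 2-edge connected graph $G$ with at least two nodes, the following statements are equivalent.*

(i) *$G$ is perfectly-TEC.*

(ii) *The trivial inequalities (1.1) and the even $F$-partition inequalities (1.4) form a TDI system.*

(iii) *For every $w\in\mathbb Z^E$, the minimum weight of a 2-edge connected spanning subgraph of $G$ equals*

$$\max_{\mathcal L}\Big(|\mathcal L|-\sum_{e\in E}\max\big\{0,\ \tfrac12m_{\mathcal L}(e)-w(e)\big\}\Big),$$

*where $\mathcal L$ ranges over the finite lists of cuts, with repetitions allowed, and $m_{\mathcal L}(e)$ is the number of members of $\mathcal L$ that contain $e$.*

*In particular, if $G$ is perfectly-TEC and $w$ is integer, then (1.3) has a half-integral optimal solution.*

**Proof.** (i) $\Rightarrow$ (ii). Let $w$ be integer and let $T$ be an optimal solution. Apply Proposition 4.3 with $R=\emptyset$, and let $a$ be the sum of the coefficient vectors in the certificate. Add $w(e)-a(e)$ copies of $x(e)\ge0$ for each $e\notin T$, and $a(e)-w(e)$ copies of $-x(e)\ge-1$ for each $e\in T$. All these inequalities are tight for $T$, and their sum is $wx\ge w(T)$. Their multiplicities form an integer optimal dual solution.

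(ii) $\Rightarrow$ (iii). A polytope described by a TDI system with integer right-hand sides is integral [9], so $P(G)$ is integral. In an integer optimal dual solution, replace each inequality (1.4) by the half-sum of cut and trivial inequalities given in Section 1. This yields a half-integral optimal solution $(y,u)$ of (1.3).

For any list $\mathcal L$, the expression in (iii) is the best value of (1.3) when each $y_C$ is fixed at half the multiplicity of $C$ in $\mathcal L$. So it never exceeds $\min\{wx:x\in P(G)\}$, and the list with $2y_C$ copies of each cut $C$ attains this minimum.

(iii) $\Rightarrow$ (i). By the same bound, for every integer $w$ the minimum of $wx$ over $P(G)$ is attained at an integer point. Hence $P(G)$ is integral. $\square$

**Corollary 4.5.** *Given a perfectly-TEC graph and integer weights, one can find in polynomial time an integer optimal dual solution for the system (1.1), (1.4), and hence a half-integral optimal solution of (1.3).*

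**Proof.** An optimal solution $T$ can be found by linear programming over $P(G)$ (see [14]). We then follow the proof of Proposition 4.3, storing repetitions as multiplicities.

There are at most $|T|^2$ cuts tight for $T$, so Lemma 4.2 requires two linear programs of polynomial size. In Case 2 the set $\Pi$ need not be computed, since we only round $q_t$. Among any $|E|+1$ distinct values of $t$ in $[0,\min\{\lambda,\frac12\}]$, at least one is suitable.

Case 1 decreases $|V|-2$ by one, and Case 2 splits it into two positive summands. So there are $O(|V|)$ recursive calls. Finally,

$$0\le q_t(e)\le\sum_Cy_C\le\sum_{f\in E}|w(f)|,$$

because every cut with a positive value contains an edge outside $T$. Each call thus adds $O(\log|E|)$ bits to the largest weight. $\square$

We close by showing that the sets $F$ in Theorem 4.4 cannot be dispensed with. Let $K^*$ be obtained from the complete graph $K_4$ on $v_1,\dots,v_4$ by adding a node $h$ and four paths $h,m_i,v_i$ of length two. This graph encodes the edge covers of $K_4$, that is, Seymour's clutter $Q_6$ [16]. The failure of total dual integrality for edge covers of $K_4$ is well known (see [8]).

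**Proposition 4.6.** *The graph $K^*$ is perfectly-TEC. However, neither its partition inequalities nor its inequalities $\frac12x(C)\ge1$ form a TDI system together with (1.1).*

**Proof.** The eight edges of the paths have value 1 throughout $P(K^*)$, and they form a spanning tree. The cuts containing only one of them are $\delta(v_i)$ and $\delta(\{v_i,m_i\})$. So $P(K^*)$ can be identified with

$$\{x\in[0,1]^{E(K_4)}: x(\delta_{K_4}(v_i))\ge1\text{ for } i=1,\dots,4\}.$$

At an extreme point, a node whose inequality is tight meets either no fractional edge or at least two. The number of fractional edges is at most the number of such nodes that they meet. Hence the fractional edges form disjoint cycles all of whose nodes are tight, and by extremality these cycles are odd. But a triangle of this kind leaves the fourth node uncovered. Thus $P(K^*)$ is integral.

Let $w=1$ on $E(K_4)$ and $w=0$ elsewhere. The point $x^*$ with value $\frac13$ on $E(K_4)$ is optimal. An optimal dual solution uses only inequalities tight for $x^*$, so it uses no trivial inequality on $E(K_4)$. The cuts tight for $x^*$ are $\delta(v_i)$, $\delta(\{v_i,m_i\})$ and $\delta(m_i)$.

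In a tight partition inequality, every part defines a tight cut. The part containing $h$ therefore omits only nodes of one set $\{v_i,m_i\}$. On $E(K_4)$, the coefficient vector is then zero or the incidence vector of $\delta_{K_4}(v_i)$. An integer dual optimum would give integers $n_i$ with $n_i+n_j=1$ for all $i\ne j$, which is impossible.

For the second system, let $\alpha_i,\beta_i,\gamma_i$ be integer multipliers of the three tight cuts above, in that order. The edges of $K_4$ force $\alpha_i+\beta_i=1$. The edges $m_iv_i$ and $hm_i$ force $\alpha_i+\gamma_i$ and $\beta_i+\gamma_i$ to be even. This is a contradiction. $\square$

It remains to determine the perfectly-TEC graphs for which the trivial and partition inequalities alone form a TDI system. We do not know whether every perfectly-TEC graph for which they do not is reducible to $K^*$ by the operations $\theta_1,\theta_2,\theta_3$.
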